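# Sampling Lower Bounds for Multi-stage Stochastic Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multi-stage stochastic optimization problem, purchases are made while the input is gradually revealed, and the input distribution is often available only through a black box that returns conditional samples. Swamy and Shmoys asked whether an approximation algorithm for polynomially many explicit scenarios always yields one for this model. We study the question as the number of stages $k$ grows, on instances of size $N$ in which no price changes by more than a factor $\Lambda$ over the whole horizon.

For integer set cover, waiting until the last stage and then buying an optimal cover has ratio $\Lambda$ and uses no samples. We prove that for every fixed $\Lambda>1$ and every fixed ratio below $\Lambda$, any algorithm needs $N^{\Omega(k)}$ samples, for all $k$ between a constant and a small power of $N$. The bound is unconditional and allows unlimited computation. It holds on instances whose explicit-scenario versions can be solved nearly optimally in polynomial time. The linear relaxation, in contrast, can be solved to any fixed accuracy with $N^{O(\log k)}$ samples when $\Lambda$ is fixed. For polylogarithmic $\Lambda$, the best ratio attainable with quasi-polynomially many samples is $\Theta(\min\{\Lambda,\log N\})$. We also obtain exponential lower bounds for approximating vertex cover and multicut on trees within some constant greater than 1.

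## 1 Introduction

Multi-stage stochastic programs describe planning problems in which acting early is cheap and acting late is well informed. The standard example is *$k$-stage stochastic set cover*. A random process descends a tree with $k$ levels, and the leaf that it reaches specifies the elements to be covered. Sets can be bought at every node on the way, and the aim is to minimize the expected payment. The tree is usually too large to write down, so an algorithm is given a black box that samples a continuation from any node.

Swamy and Shmoys [23] showed that, for fixed $k$, the linear relaxation of this problem can be solved to near-optimality on a sampled tree of polynomial size. This is the sample average approximation (SAA) method. They obtained integer solutions by rounding. They also asked whether, for an arbitrary class of stochastic integer or linear programs, an approximation algorithm for polynomially many explicit scenarios can be converted into one for the black-box model. Charikar, Chekuri and Pál [4] gave such a conversion for two stages. In the two-stage setting, then, integrality is a computational obstacle only, since polynomially many samples contain enough information to choose a near-optimal integer solution.

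We show that with many stages integrality becomes a statistical obstacle. Suppose that the price of each set stays within a factor $\Lambda$ of its base price throughout the process. A policy that waits for the leaf and buys an optimal cover there has ratio $\Lambda$ and draws no samples. Our main result (Theorem 5.4 and Corollary 5.5) is that, for any constants $1\le\rho<\Lambda$, attaining ratio $\rho$ on instances of size $N$ requires $N^{\Omega(k)}$ samples. This holds for every $k$ from a sufficiently large constant up to $N^{\Omega(1)}$. Thus even with $\Lambda=2$ and unlimited computation, improving the ratio from $2$ to $1.99$ can take $2^{N^{\Omega(1)}}$ samples.

The hard instances are simple in other respects. Prices are known in advance, and each changes at most once. Any explicitly given tree made of their scenarios, including every sample average tree, can be solved nearly optimally by Gaussian elimination. So the question of Swamy and Shmoys has a negative answer when the number of stages is part of the input. For fixed $k$ our lower bound is a polynomial. It does not exclude a conversion in that case, but it shows that the exponent must grow at least linearly in $k$.

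To confirm that integrality is responsible, we show that the linear relaxation can be solved within $1+\epsilon$ using $N^{O(\log k)}$ samples, for fixed $\Lambda$ and $\epsilon$ (Theorem 6.1). Rounding then gives a logarithmic ratio. Our lower bound extends to $\Lambda$ of order $\log N$, so the two results meet. For polylogarithmic $\Lambda$, the best ratio attainable with quasi-polynomially many samples is $\Theta(\min\{\Lambda,\log N\})$ (Corollary 6.2). In the worst case, no use of that many samples improves by more than a constant factor on the better of waiting and LP rounding.

Shapiro and Nemirovski [22] argued that multi-stage programs are intractable in general, because SAA trees grow exponentially with $k$. Reaiche [19] proved lower bounds for the SAA method itself, and Şen, Hu and Kuhn [20] give a recent account. Exponential lower bounds for arbitrary sampling algorithms are known for Markov decision processes [14], where the decisions steer the random process. The PSPACE-hardness result of Dyer and Stougie [10] also uses decision-dependent distributions. Condon, Feigenbaum, Lund and Shor [5] combined interactive proofs with probabilistically checkable proofs (PCPs) to show that stochastic satisfiability is PSPACE-hard to approximate. Their work is the closest to ours in technique, but a variable in their model cannot be postponed. The option of postponing any decision at bounded cost is the main difficulty here.

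On the algorithmic side, Gupta, Pál, Ravi and Sinha [13] treated multi-stage problems with proportional prices. Byrka and Srinivasan [2] removed the factor $k$ from the rounding guarantees of [23] for set cover and vertex cover. Cetin, Chen and Goldberg [3] and Zhang and Jaillet [24] avoid exponential dependence on the horizon for certain packing and convex programs, with additive error proportional to the horizon, by evaluating a gradient method lazily. Section 6 uses their idea. Our lower bound shows that there is no comparable scheme for integer set cover. The logarithmic threshold is reminiscent of the hardness of deterministic set cover [17, 11], and we borrow from those reductions, but it rests on no complexity assumption.

## 2 Preliminaries

An instance consists of $n$ elements, $m$ sets with known *base prices* $w_S>0$, and a finite scenario tree whose root is at level 1 and whose leaves are at level $k\ge2$. At node $u$, set $S$ has price $w^u_S\in[w_S,\Lambda w_S]$. We call $\Lambda$ the *inflation*. Each leaf has a target set of elements, which must be covered by the sets bought on its path, including those bought at the leaf. The instance has *size* at most $N$ if $m,n,k\le N$. Let $OPT$ be the least expected payment of a policy that knows the tree, and let $OPT_{LP}$ be the same quantity with fractional purchases allowed.

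A *sample* from node $u$ is a random leaf below $u$, together with its path, prices and target set. An algorithm sees the realized nodes one at a time, and makes its purchases at each node before it sees the next. It may be randomized, and at any time it may draw samples from any nodes. We count the samples over the whole run. Its *ratio* is its expected payment divided by $OPT$.

We use two results from the theory of PCPs. The first is the existence of assignment testers, or PCPs of proximity. Distances between strings are relative Hamming distances.

**Theorem 2.1 ([1, 8, 6])** *There is a constant $c_0\in(0,1]$ such that every Boolean circuit $\Phi(x)$ can be transformed in polynomial time into a formula $\psi(x,z)$ in conjunctive normal form, with three literals per clause, that has the following properties. If $\Phi$ accepts $x$, then some $z$, computable in polynomial time, satisfies $\psi(x,z)$. If $x$ is at distance at least $\delta$ from every string accepted by $\Phi$, then for every $z$ at least a $c_0\delta$ fraction of the clauses are violated.*

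In a *two-prover game*, a random pair of questions is sent to Alice and Bob, who answer without communicating. Whether they win is determined by the questions and answers, and the *value* is their largest winning probability. It is a *projection game* if, for each question pair and each answer of Alice, at most one answer of Bob wins. In the $T$-fold repetition each prover receives its questions from $T$ independent copies at once. We need the alphabet-independent form of Raz's parallel repetition theorem.

**Theorem 2.2 ([18, 9])** *For every $\eta>0$ there is $c>0$ such that, for any projection game of value at most $1-\eta$ and any $T$, the probability of winning all copies of the $T$-fold repetition is at most $2^{-cT}$.*

**Corollary 2.3** *For every $\eta>0$ there is $\theta\in(0,\frac12)$ such that, in the same setting, the probability of losing fewer than $\theta T$ copies is at most $2^{-\theta T}$.*

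**Proof :** The provers win a fixed set $I$ of copies with probability at most $2^{-c|I|}$, as we see by conditioning on the questions outside $I$. There are at most $2^{H(\theta)T}$ sets with $|I|>(1-\theta)T$, where $H$ is the binary entropy. Choose $\theta$ with $H(\theta)+\theta\le c(1-\theta)$ and take a union bound. ∎

We also use a standard list-recovery bound.

**Claim 2.4** *Let $\Lambda\ge1$, $\gamma>0$ and $B=\lceil2\Lambda/\gamma\rceil$, and let $\mathbb F$ be a field of size $q\ge B^2\mu$. For each $a\in\mathbb F$, let $A_a\subseteq\mathbb F$ have size at most $\Lambda$. Then fewer than $B$ polynomials $f$ of degree less than $\mu$ satisfy $f(a)\in A_a$ for at least $\gamma q$ values of $a$.*

**Proof :** There are at most $\Lambda q$ pairs $(a,\sigma)$ with $\sigma\in A_a$. The graphs of two distinct polynomials share fewer than $\mu$ points. So the graphs of $B$ such polynomials would contain at least $B\gamma q-\binom B2\mu>2\Lambda q-q\ge\Lambda q$ of these pairs. ∎

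## 3 The role of postponed decisions

A natural way to make sampling difficult is to share a secret recursively down the scenario tree, using Shamir's scheme [21]. Each node hides its secret in a random polynomial and gives one evaluation to each child. Recovering a secret requires the secrets of many children, and therefore exponentially many leaves. We can make a policy announce the polynomial at each node before it learns which child comes next. As in the sum-check protocol [16], a false announcement then forces further false announcements, until one is exposed at the leaf.

Bounded inflation defeats this construction. Some announcement accounts for only about a $1/k$ fraction of the cost. The policy can postpone it, learn the next child, and repair the chain. A lower bound of nearly $\Lambda$ must survive the postponement of almost every purchase, with the policy choosing which purchases to make on time.

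Our solution is to give each announcement several *layers*. Layer $\ell$ in a given round contains an evaluation of layer $\ell+1$ from *every* earlier round, and only layer 0 is checked at the leaf. Any $j+1$ rounds that are played on time then form a chain from layer 0 to layer $j$, whatever happens in the other rounds. Information about layer $j$, however, can reach a leaf only by passing through $j$ layers of secret sharing. Each round passes on just one field element per layer, so the announcements have polynomial length although they support exponentially many chains.

**Proof details** Section 4 defines this commitment game and shows that a player with few samples can commit on time to only a small part of any accepted transcript (Lemma 4.2). Section 5 constructs a set system in which every inexpensive cover contains almost all symbols of an accepted transcript (Lemma 5.3). The cover must also contain a PCP, which is cheap and can be bought at the leaf. The lower bound follows by raising the price of each symbol after its round. Section 6 proves the upper bound for the linear relaxation, and Section 7 treats other problems.

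## 4 A commitment game

Fix $k\ge2$, an integer $D\ge1$, and reals $\Lambda\ge1$ and $\gamma\in(0,\frac14]$. Set
$$K=k-1,\qquad j=\lfloor\gamma K\rfloor,\qquad \mu=(j+1)(K+D),\qquad B=\lceil2\Lambda/\gamma\rceil .$$
Let $q$ be the least power of two with $q\ge4KB^2\mu/\gamma$, and let $\mathbb F$ be the field of size $q$.

A *record* is a tuple $\xi=(r_1,\dots,r_K,b_1,\dots,b_K)$ of *coins* $r_t\in\mathbb F\setminus\{0\}$ and *checks* $b_t\in\mathbb F$. A *transcript* $M$ consists of messages $M_t=(F_{t,0},\dots,F_{t,j})$ for $t=1,\dots,K$, where each $F_{t,\ell}\in\mathbb F[X]$ has degree less than $K+D$. We say that $\xi$ *accepts* $M$ if
$$F_{t,0}(r_t)=b_t\quad\text{for all }t, \tag{1}$$
$$\text{the coefficient of }X^{s-1}\text{ in }F_{t,\ell}\text{ is }F_{s,\ell+1}(r_s)\quad\text{for all }s<t\text{ and }\ell<j. \tag{2}$$

A *position* is a pair $p=(t,a)\in\{1,\dots,K\}\times\mathbb F$, so there are $P=Kq$ positions. List the $\mu$ coefficients in $M_t$ as the coefficients of a single polynomial of degree less than $\mu$. Its value at $a$ is the *symbol* $M[p]$.

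The scenario tree has one node at level $t$ for each coin sequence $(r_1,\dots,r_{t-1})$, and the next coin is uniform. Only the checks are unknown. They are determined by *masks*: one polynomial $Z_{u,\ell}$ of degree less than $D$ for each internal node $u$ and each $\ell\in\{0,\dots,j\}$. Along a path $u_1,\dots,u_k$ with coins $r_1,\dots,r_K$, define
$$F^*_{u_t,j}=X^KZ_{u_t,j},\qquad F^*_{u_t,\ell}=\sum_{s<t}F^*_{u_s,\ell+1}(r_s)\,X^{s-1}+X^KZ_{u_t,\ell}\quad(\ell<j).$$
The record of the leaf $u_k$ has checks $b_t=F^*_{u_t,0}(r_t)$. It accepts the *true transcript* $(F^*_{u_t,\ell})_{t,\ell}$. Given the masks, the $t$-th message of this transcript is determined by $u_t$.

For the rest of this section the masks are independent and uniformly random. Let $Z^{\rm top}=(Z_{u,j})_u$.

**Lemma 4.1** *For any fixed set $\mathcal T$ of fewer than $(D+1)^j$ leaves, the collection of records of these leaves is independent of $Z^{\rm top}$.*

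**Proof :** If node $v$ is reached from its parent $u$ by coin $r$, write $h_{v,\ell}=F^*_{u,\ell}(r)$. This value depends only on masks in layers $\ell$ and above. Let $E_\ell$ be the set of non-root nodes whose subtrees contain at least $(D+1)^\ell$ leaves of $\mathcal T$, and let $H_\ell=(h_{v,\ell})_{v\in E_\ell}$. Then $H_0$ lists the checks of the leaves in $\mathcal T$, and $H_j$ is empty.

Fix $\ell<j$ and condition on all masks in layers above $\ell$. Group the entries of $H_\ell$ by their parent $u$. Different groups use different masks $Z_{u,\ell}$, so they are independent.

If $u$ has at most $D$ children in $E_\ell$, its group is uniformly distributed, because the values of $X^KZ_{u,\ell}$ at up to $D$ distinct nonzero points are independent and uniform. Otherwise the subtree of $u$ contains at least $(D+1)^{\ell+1}$ leaves of $\mathcal T$. Every non-root node on the path to $u$, including $u$ if it is not the root, then lies in $E_{\ell+1}$. Hence $F^*_{u,\ell}-X^KZ_{u,\ell}$ is determined by $H_{\ell+1}$.

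It follows that the conditional distribution of $H_\ell$ depends only on $H_{\ell+1}$. So if $H_{\ell+1}$ is independent of $Z^{\rm top}$, then so is $H_\ell$. Downward induction from $H_j$ proves the lemma. ∎

In the game, a player follows a random path and may sample records from any nodes. In round $t$, before seeing $r_t$, the player names a list $A_p\subseteq\mathbb F$ of size at most $\Lambda$ for each position $p=(t,a)$. The checks of the realized path are disclosed after the last round.

**Lemma 4.2** *Suppose that the player draws fewer than $(D+1)^j$ samples. With probability at least $1-\gamma$, every transcript $M$ accepted by the realized record has $M[p]\in A_p$ for at most $2\gamma P$ positions.*

**Proof :** Call a message a *candidate* for round $t$ if at least $\gamma q$ of its symbols lie in the lists of that round. By Claim 2.4, each round has fewer than $B$ candidates. Let $u_1,\dots,u_k$ be the realized path. We exclude two events.

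The first is that, for some $t$ and $\ell$, a candidate for round $t$ has $F_{t,\ell}\ne F^*_{u_t,\ell}$ but $F_{t,\ell}(r_t)=F^*_{u_t,\ell}(r_t)$. Both polynomials are fixed before $r_t$ is drawn, so this event has probability at most $KB(j+1)(K+D)/(q-1)\le2KB\mu/q$.

The second is that, for some $t$, a candidate for round $t$ has $F_{t,j}=F^*_{u_t,j}$. Fix the realized coins and the random choices of the player and the black box, all of which are independent of the masks. Each sampled leaf is now a function of the records seen before it. A given possible sequence of sampled leaves and records therefore occurs exactly when those leaves have those records. By Lemma 4.1, the probability of this is unaffected by conditioning on $Z^{\rm top}$. So the candidates are independent of $Z^{\rm top}$, and the second event has probability at most $KB/q^D$.

The two probabilities sum to at most $3KB\mu/q\le\gamma$. Assume that neither event occurs, and let $M$ be accepted. Suppose that its messages are candidates in $j+1$ rounds $t_0>t_1>\dots>t_j$. We claim that $F_{t_\ell,\ell}=F^*_{u_{t_\ell},\ell}$ for every $\ell$.

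For $\ell=0$, the two polynomials agree at $r_{t_0}$ by (1), so they are equal. Suppose that they are equal for some $\ell<j$, and put $s=t_{\ell+1}$. Comparing coefficients of $X^{s-1}$ and using (2) gives $F_{s,\ell+1}(r_s)=F^*_{u_s,\ell+1}(r_s)$. Since $M_s$ is a candidate, these polynomials are equal as well. This proves the claim, and the case $\ell=j$ is the second excluded event.

Hence at most $j\le\gamma K$ messages of $M$ are candidates. They account for at most $\gamma P$ positions with $M[p]\in A_p$, and every other message accounts for fewer than $\gamma q$. ∎

## 5 The lower bound for k-stage set cover

We keep the parameters of Section 4. The set system below does not depend on the masks.

### 5.1 A two-prover game

Regard a record $\xi$ as the coefficient vector of a polynomial of degree less than $2K$. For $p=(t,a)$, let $\xi[p]$ be its value at $a$. Since $q\ge4K$, distinct records differ at half or more of the positions.

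Let $\mathrm{Had}:\mathbb F\to\{0,1\}^q$ be the Hadamard code, which has distance $\frac12$. The *encoding* of a pair $(M,\xi)$ has one block of $2q$ bits for each position $p$, consisting of $\mathrm{Had}(M[p])$ followed by $\mathrm{Had}(\xi[p])$. We call these the *message bits* and the *record bits*. Distinct blocks of this form are at distance at least $\frac14$.

Let $\Phi$ be a circuit of size $q^{O(1)}$ that accepts exactly the encodings of pairs $(M,\xi)$ in which $\xi$ accepts $M$. Let $\psi(x,z)$ be the formula given by Theorem 2.1.

For a record $\xi$ and lists $A=(A_p)_p$ of any sizes, define a projection game $G_{\xi,A}$. Alice receives a clause, a position $p$ and a type in $\{1,2\}$, chosen independently and uniformly. She answers with a satisfying assignment to the variables of the clause and a symbol $\sigma\in\mathbb F$. Bob receives a variable and answers with a bit.

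- For type 1, Bob's variable is that of a random literal of the clause. Alice's *prediction* is her value for this variable.
- For type 2, Bob's variable is a random bit of block $p$. Alice's prediction is the corresponding bit of $\mathrm{Had}(\sigma)\mathrm{Had}(\xi[p])$.

They win if Bob's answer equals the prediction and $\sigma\in A_p$. The question distribution and the possible answers do not depend on $\xi$ or $A$.

**Lemma 5.1** *Suppose that every transcript $M$ accepted by $\xi$ has $M[p]\notin A_p$ for at least $\gamma P$ positions. Then $G_{\xi,A}$ has value at most $1-c_0\gamma/48$.*

**Proof :** Bob's strategy is an assignment $(x,z)$. If $x$ is at distance at least $\gamma/8$ from every string accepted by $\Phi$, it violates at least a $c_0\gamma/8$ fraction of the clauses. The provers then lose with probability at least $\frac12\cdot\frac13\cdot c_0\gamma/8$.

Otherwise $x$ is within $\gamma/8$ of the encoding $x^*$ of a pair $(M,\xi')$ in which $\xi'$ accepts $M$. For at least $\gamma P$ positions we have $M[p]\notin A_p$ or $\xi'[p]\ne\xi[p]$. This follows from the hypothesis if $\xi'=\xi$, and from the distance between records if not. At such a position, Alice either names a symbol outside $A_p$ and loses, or predicts a block at distance at least $\frac14$ from the block of $x^*$. So the provers lose with probability at least $\frac12(\gamma/4-\gamma/8)=\gamma/16$. ∎

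Let $\theta$ be given by Corollary 2.3 for $\eta=c_0\gamma/48$. Set $L=\lceil6\Lambda/\gamma\rceil$, and let $T$ be the least integer with $2^{-\theta T}<1/(2L^2)$.

### 5.2 The set system

We need a variant of the set systems of Lund and Yannakakis [17]. It ties one answer of Alice to an answer of Bob and to most of her $T$ symbols at once. Decodable PCPs [7] serve a similar purpose. Write $[T]=\{1,\dots,T\}$.

**Lemma 5.2** *There is a family $\mathcal U$ of $O\big((16/\theta)^L\,TL\log(Tq)\big)$ pairs $(R,R')$, with $R\subseteq\{0,1\}^T$ and $R'\subseteq[T]\times\mathbb F$, that has the following property. Let $Y\subseteq\{0,1\}^T$ and $Y'\subseteq[T]\times\mathbb F$ satisfy $|Y|\le L$ and $|Y'|\le TL$. Let $W$ be a set of at most $L$ pairs $(\beta,\sigma)\in\{0,1\}^T\times\mathbb F^T$, each of which has $\beta\notin Y$, or has $(i,\sigma_i)\notin Y'$ for at least $\theta T$ indices $i$. Then some $(R,R')\in\mathcal U$ satisfies:*

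*(i) $R\cap Y=\emptyset$ and $R'\cap Y'=\emptyset$;*

*(ii) every $(\beta,\sigma)\in W$ has $\beta\in R$, or has $(i,\sigma_i)\in R'$ for some $i$.*

**Proof :** Put each string in $R$ with probability $\frac12$ and each pair in $R'$ with probability $\frac1{2T}$, independently. For fixed $Y,Y',W$, condition (i) holds with probability at least $2^{-L}(1-\frac1{2T})^{TL}\ge4^{-L}$.

Given (i), each member of $W$ satisfies (ii) with probability at least $\min\{\frac12,1-e^{-\theta/2}\}\ge\theta/4$. These events are increasing in the remaining independent choices. By Harris's inequality they all hold with probability at least $(\theta/4)^L$.

A random pair therefore works with probability at least $(\theta/16)^L$. The logarithm of the number of triples $(Y,Y',W)$ is $O(TL\log(Tq))$, so the stated number of independent pairs suffices by a union bound. ∎

Let $(Q_1,Q_2)$ denote the questions to Alice and Bob in the $T$-fold repetition. There are three kinds of sets:

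- a *symbol set* $S(p,\sigma)$, of base price $1/P$, for each position $p$ and each $\sigma\in\mathbb F$;
- a set $S_1(Q_1,\alpha)$, of base price $\gamma\Pr[Q_1]$, for each question and answer of Alice;
- a set $S_2(Q_2,\beta)$, of base price $\gamma\Pr[Q_2]$, for each question and answer of Bob.

There is an element $(Q_1,Q_2,v,R,R')$ for each possible question pair, each $v\in\mathbb F^T$, and each $(R,R')\in\mathcal U$. Let $p_1,\dots,p_T$ be the positions in $Q_1$. For an answer $\alpha$, let $\sigma(\alpha)\in\mathbb F^T$ list its symbols, and let $\pi(\alpha)\in\{0,1\}^T$ list its predictions, computed with $v_i$ in place of $\xi[p_i]$. The element belongs to exactly the following sets:

- $S(p_i,\sigma)$, for every $(i,\sigma)\in R'$;
- $S_2(Q_2,\beta)$, for every $\beta\in R$;
- $S_1(Q_1,\alpha)$, for every $\alpha$ with $\pi(\alpha)\notin R$ and $(i,\sigma_i(\alpha))\notin R'$ for all $i$.

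The target set $\mathcal E(\xi)$ of a record $\xi$ consists of the elements with $v_i=\xi[p_i]$ for all $i$.

**Lemma 5.3** *(i) If $\xi$ accepts $M$, then the sets $S(p,M[p])$ can be extended in polynomial time to a cover of $\mathcal E(\xi)$, using non-symbol sets of total base price $2\gamma$.*

*(ii) If a cover of $\mathcal E(\xi)$ has total base price at most $\Lambda$, then there is a transcript $M$ accepted by $\xi$ such that the cover contains $S(p,M[p])$ for more than $(1-\gamma)P$ positions.*

**Proof :** For (i), extend the encoding of $(M,\xi)$ to an assignment satisfying $\psi$. For every question to either prover, take the set of the answer given by this assignment and by the symbols of $M$. The total base price is $2\gamma$. At each target element, these answers satisfy $\pi(\alpha)=\beta$ and $\sigma_i(\alpha)=M[p_i]$. So if Alice's set misses the element, then Bob's set or one of the symbol sets contains it.

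For (ii), let $A_p$ consist of the symbols $\sigma$ for which $S(p,\sigma)$ is in the cover. Call an answer *chosen* if its set is in the cover. For random $(Q_1,Q_2)$, each prover has at most $\Lambda/\gamma$ chosen answers in expectation, and $\mathrm E\big[\sum_i|A_{p_i}|\big]\le T\Lambda$. By Markov's inequality, with probability at least $\frac12$ each prover has at most $L$ chosen answers and $\sum_i|A_{p_i}|\le TL$.

Fix such a question pair, and put $v_i=\xi[p_i]$. Let $Y$ be Bob's chosen answers, let $Y'=\{(i,\sigma):\sigma\in A_{p_i}\}$, and let $W$ consist of the pairs $(\pi(\alpha),\sigma(\alpha))$ for Alice's chosen answers. If the hypothesis of Lemma 5.2 held, it would give an uncovered target element. Hence Alice has a chosen answer $\alpha$ such that $\pi(\alpha)\in Y$ and fewer than $\theta T$ indices have $\sigma_i(\alpha)\notin A_{p_i}$.

Now let each prover give a uniformly random chosen answer, or an arbitrary answer if there is none. With probability at least $1/(2L^2)>2^{-\theta T}$, they lose fewer than $\theta T$ copies of $G_{\xi,A}$. By Corollary 2.3, the value of $G_{\xi,A}$ exceeds $1-c_0\gamma/48$. Lemma 5.1 now gives the required transcript. ∎

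### 5.3 The sample bound

An *explicit subinstance* of an instance is obtained by keeping some of its root-to-leaf paths, assigning them arbitrary probabilities, and writing down the resulting tree. Every sample average problem is of this kind.

**Theorem 5.4** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For all $\Lambda\ge1$ and all integers $k,D\ge2$, there is a family of $k$-stage set cover instances with inflation $\Lambda$ and size at most*
$$2^{C\Lambda}(kD)^{C\log_2(2\Lambda)},$$
*sharing one set system and one deterministic price schedule, such that:*

*(i) every algorithm that draws fewer than $D^{\lfloor\epsilon(k-1)/6\rfloor}$ samples has ratio at least $(1-\epsilon)\Lambda$ on some instance of the family;*

*(ii) every explicit subinstance of a member of the family can be approximated within $1+\epsilon$ in time polynomial in its length, given the description of the set system above.*

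**Proof :** Take $\gamma=\epsilon/6$. There is one instance for each choice of masks. Its tree is that of Section 4, and a leaf with record $\xi$ has target set $\mathcal E(\xi)$. A symbol set of round $t$ costs $1/P$ in stages $1,\dots,t$ and $\Lambda/P$ afterwards. Every other set always costs its base price.

We have $q=(kD\Lambda/\gamma)^{O(1)}$. The number of sets and the number of triples $(Q_1,Q_2,v)$ are $q^{O(T)}$. With constants depending only on $\epsilon$, we also have $T=O(\log2\Lambda)$ and $|\mathcal U|\le2^{O(\Lambda)}\log q$. This gives the size bound.

A policy that knows the masks buys the symbols of the true transcript on time, and completes the cover at the leaf by Lemma 5.3(i). So $OPT\le1+2\gamma$.

For (i), choose the masks at random and view the algorithm as a player of the commitment game. For $p=(t,a)$, let $A_p$ consist of the symbols bought at $p$ during stages $1,\dots,t$ if there are at most $\Lambda$ of them, and let $A_p=\emptyset$ otherwise.

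Suppose that a run pays less than $(1-3\gamma)\Lambda$. By Lemma 5.3(ii), it buys more than $(1-\gamma)P$ symbols of some accepted transcript $M$. It spends $\Lambda/P$ or more on fewer than $(1-3\gamma)P$ positions. So there are more than $2\gamma P$ positions at which it buys $M[p]$ and spends less than $\Lambda/P$. At each of these it makes fewer than $\Lambda$ purchases, all on time, and therefore $M[p]\in A_p$. By Lemma 4.2, such a run has probability at most $\gamma$. Consequently, for some choice of masks the ratio is at least
$$\frac{(1-\gamma)(1-3\gamma)\Lambda}{1+2\gamma}\ \ge\ (1-6\gamma)\Lambda .$$

For (ii), the record of each listed leaf can be read from its target set by interpolation. For fixed coins, each check is a linear function of the coefficients of the masks on its path. So Gaussian elimination finds masks for the listed nodes that reproduce all listed records. A solution exists because the actual masks are one. The policy described above, run with the computed masks, pays $1+2\gamma$ in every listed scenario. By Lemma 5.3(ii), every cover costs at least $1-\gamma$. The ratio is at most $(1+2\gamma)/(1-\gamma)\le1+\epsilon$. ∎

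**Corollary 5.5** *(i) For all constants $1\le\rho<\Lambda$ there are $c>0$ and $k_0$ such that, whenever $k_0\le k\le N^c$, attaining ratio $\rho$ on all $k$-stage instances with inflation $\Lambda$ and size at most $N$ requires $N^{ck}$ samples.*

*(ii) There is an absolute constant $c>0$ such that, for all large $N$ and all $\Lambda\ge1$, attaining a ratio below $\frac12\min\{\Lambda,c\log N\}$ on all instances with inflation $\Lambda$ and size at most $N$ requires $\exp\big(N^{c/\log\log N}\big)$ samples.*

**Proof :** For (i), choose $\epsilon$ with $(1-\epsilon)\Lambda>\rho$. The size in Theorem 5.4 is at most $(kD)^{C'}$ for a constant $C'$. Take $D=\lfloor N^{1/(2C')}\rfloor$, with $c$ sufficiently small and $k_0$ sufficiently large.

For (ii), apply the theorem with $\epsilon=\frac12$, $D=2$, inflation $\Lambda'=\min\{\Lambda,(\log_2N)/(2C)\}$, and $k=\lfloor\frac12N^{1/(2C\log_2(2\Lambda'))}\rfloor$. The size is at most $N$, and $k=N^{\Omega(1/\log\log N)}$. ∎

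## 6 The sample bound for the linear relaxation

We now show that fractional policies need far fewer samples. The proof combines the dual subgradients of [23], the unnormalized exponentiated gradient method of Kivinen and Warmuth [15], and the lazy evaluation of [3, 24].

**Theorem 6.1** *For every $\epsilon\in(0,1)$, there is a fractional policy for $k$-stage set cover with inflation $\Lambda$ whose expected payment is at most $(1+\epsilon)OPT_{LP}$ and which draws $(N\Lambda/\epsilon)^{O(\Lambda^2\epsilon^{-2}\log k)}$ samples.*

**Proof :** We prove the bound $1+6\epsilon$ for $\epsilon\le\frac12$, which suffices after rescaling. In this proof $u$ ranges over internal nodes and $\xi$ over leaves. If the amounts $x$ have been bought before leaf $\xi$, the cost of completing the cover is
$$g_\xi(x)=\max\Big\{\sum_ez_e\Big(1-\sum_{S\ni e}x_S\Big):\ z\ge0,\ \ \sum_{e\in S}z_e\le w^\xi_S\text{ for all }S\Big\},$$
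where $e$ ranges over the target set. We minimize the convex function
$$h(y)=\sum_u\Pr[u]\,w^u\cdot y_u+\mathrm E\Big[g_\xi\Big(\sum_{u\text{ above }\xi}y_u\Big)\Big]$$
over $y\ge0$. Write $\|y\|=\sum_u\Pr[u]\,w\cdot y_u$, so that $\|y\|\le h(y)$. Let $y^*$ be a minimizer. Its entries are at most 1.

We first choose a starting point. Let $V(\xi)$ be the cost of an optimal fractional cover of $\xi$ at base prices, so $\mathrm E[V]\le OPT_{LP}$. Every feasible $z$ satisfies $\sum_{e\in S}z_e\le\Lambda\min\{w_S,V(\xi)\}$. If $y^*_{u,S}>0$, then cancelling this purchase cannot reduce $h$, so $w_S\le\Lambda\,\mathrm E[\min\{w_S,V\}\mid u]$. It follows that $\Pr[V\ge w_S/(2\Lambda)\mid u]\ge1/(2\Lambda)$.

Draw $s=\lceil2\Lambda\ln(\Lambda/\epsilon)\rceil$ samples from each $u$, and call $(u,S)$ *active* if one of them has $V\ge w_S/(2\Lambda)$. Let $\tilde y$ agree with $y^*$ on active pairs and vanish elsewhere. A pair in the support of $y^*$ is inactive with probability at most $\epsilon/\Lambda$, so $\mathrm E[h(\tilde y)]\le(1+\epsilon)OPT_{LP}$. Let $y^0$ equal $\delta=1/(2\Lambda skm)$ on active pairs and 0 elsewhere. Then $\mathrm E\|y^0\|\le\delta\cdot2\Lambda skm\,\mathrm E[V]\le OPT_{LP}$.

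Set $\eta=\epsilon/\Lambda^2$ and $J=\lceil\Lambda^2\epsilon^{-2}(1+\ln\frac1\delta)\rceil$. In iteration $i$, each node $u$ draws a fresh sample $\xi$ and computes an optimal $z$ for $g_\xi$ at the amounts bought by $y^i$ on the path to $\xi$. It sets
$$G^i_{u,S}=\frac{w^u_S-\sum_{e\in S}z_e}{w_S}\in[-\Lambda,\Lambda],\qquad y^{i+1}_{u,S}=y^i_{u,S}\,e^{-\eta G^i_{u,S}} .$$
Conditioned on everything before iteration $i$, the vector with entries $\Pr[u]\,w_SG^i_{u,S}$ has a subgradient of $h$ at $y^i$ as its expectation.

Fix an active pair, drop its subscripts, and let $\Psi_i=y^i-\tilde y\ln y^i$. Since $0\le\tilde y\le1$, we have $\Psi_i\ge0$. The inequality $e^{-a}\le1-a+a^2$ for $|a|\le1$ gives
$$\Psi_{i+1}-\Psi_i\le-\eta G^i(y^i-\tilde y)+\eta^2\Lambda^2y^i .$$
Sum this over $i<J$ and over active pairs with weights $\Pr[u]\,w_S$, and take expectations. We obtain
$$\sum_{i<J}\mathrm E\big[h(y^i)-h(\tilde y)\big]\le\frac{1+\ln(1/\delta)}{\eta}\,OPT_{LP}+\epsilon\sum_{i<J}\mathrm E[h(y^i)] .$$
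By convexity, the average of $y^0,\dots,y^{J-1}$ has expected cost at most $\frac{1+2\epsilon}{1-\epsilon}OPT_{LP}\le(1+6\epsilon)OPT_{LP}$.

The policy needs this average only on the realized path. It evaluates the iterates on demand and stores all results. Evaluating $y^{i+1}_u$ takes one sample and the values of $y^i$ at $k-1$ nodes, one of which is $u$. Evaluating $y^0_u$ takes $s$ samples. The whole run therefore draws at most $sk^{J}$ samples. ∎

**Corollary 6.2** *Suppose that $\Lambda\le(\log N)^{O(1)}$. The best ratio for integer set cover that can be attained with $\exp((\log N)^{O(1)})$ samples and unlimited computation, on all instances with inflation $\Lambda$ and size at most $N$, is $\Theta(\min\{\Lambda,\log N\})$.*

**Proof :** The lower bound is Corollary 5.5(ii), and waiting for the leaf gives ratio $\Lambda$. For the logarithmic bound, we round the policy of Theorem 6.1 independently, as in [2]. At each node, including the leaf, buy each set with probability $\ln(n\Lambda)$ times its fractional amount, capped at 1. A target element remains uncovered with probability at most $1/(n\Lambda)$, and can then be covered at the leaf for at most $\Lambda V(\xi)$. The expected payment is at most $((1+\epsilon)\ln(n\Lambda)+1)OPT_{LP}$. ∎

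## 7 Applications

The commitment game gives lower bounds for other integer problems in the same model.

**General integer programs** Keep only the symbol sets and their prices, and require that the purchases include all symbols of a transcript accepted by the realized record. This requirement can be written with polynomially many linear constraints on cost-free last-stage $0$–$1$ variables. The purchases appear in these constraints with nonnegative coefficients, as in the class of [23]. Here $OPT=1$, and the size is polynomial in $kD\Lambda/\epsilon$.

The proof of Theorem 5.4 applies, with the requirement itself in place of Lemma 5.3. Explicit subinstances can be solved exactly in polynomial time, whereas a ratio below $(1-\epsilon)\Lambda$ needs $D^{\lfloor\epsilon(k-1)/6\rfloor}$ samples. Take $k$ and $\Lambda$ to be small powers of $N$. Then a problem that is exactly solvable with explicit scenarios needs $2^{N^{\Omega(1)}}$ samples to be approximated within $N^{\Omega(1)}$.

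**Vertex cover** In this special case of set cover, the sets are the vertices of a graph and the targets are edges.

**Theorem 7.1** *For every $\Lambda>1$ there are $c>0$ and $k_0$ such that, whenever $k_0\le k\le N^c$, attaining ratio $1+c$ for $k$-stage vertex cover with inflation $\Lambda$ and size at most $N$ requires $N^{ck}$ samples.*

**Proof :** Use the game with $\gamma=\frac15$ and lists of size 1. Let $\psi(x,z)$ be the formula of Section 5.1, with $\nu$ clauses. For a variable $v$ with $d_v$ occurrences, put $\omega_v=d_v/\nu$, and add $1/(2qP)$ if $v$ is a bit of $x$. Then $\sum_v\omega_v=4$.

We use the usual reduction from satisfiability. Each variable has adjacent vertices $v_0,v_1$ of base price $\omega_v$. Each clause has a triangle with corners of base price $1/\nu$, and each corner is joined to the vertex of its literal. All these edges are targets in every scenario. There is one more vertex $o$, of base price 7. For each record bit $v$, the edge $ov_b$ is a target when $b$ is the value of $v$ for the realized record $\xi$. The prices of the message-bit vertices of round $t$ are multiplied by $\Lambda$ after stage $t$, and no other price changes.

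Every cover pays at least 6 for one vertex of each pair and two corners of each triangle. A policy that knows the masks pays exactly 6.

Suppose that a run pays at most $6+\delta$, where $\delta<1$. It does not buy $o$, and it buys at most $\delta\nu$ full triangles. The variables with both vertices bought have total weight $\omega$ at most $\delta$. Those with a late purchase have total weight at most $\delta/(\Lambda-1)$.

Give each variable a value whose vertex was bought, using the correct value for each record bit. A violated clause has a full triangle or contains a doubly bought variable, so at most $2\delta\nu$ clauses are violated. By Theorem 2.1, the assigned $x$ is within $2\delta/c_0$ of the encoding $x^*$ of a pair $(M,\xi')$ in which $\xi'$ accepts $M$.

Define $x'$ by using the correct record bits, and setting a message bit $v$ to 1 exactly when $v_1$ was bought on time. It differs from $x$ only at variables bought doubly or late. So its distance from $x^*$ is at most $\delta\big(2/c_0+1+1/(\Lambda-1)\big)$. Choose $\delta$ to make this quantity $\frac1{20}$. Distinct records contribute distance at least $\frac18$, so $\xi'=\xi$.

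Let $A_p$ consist of one symbol whose Hadamard encoding is nearest to the message half of block $p$ of $x'$. This list is determined on time. It can miss $M[p]$ only if at least $\frac18$ of the block differs from $x^*$. Thus $M[p]\in A_p$ for at least $\frac35P>2\gamma P$ positions.

By Lemma 4.2, an algorithm with fewer than $(D+1)^{\lfloor(k-1)/5\rfloor}$ samples has such a run with probability at most $\frac15$. For some choice of masks its ratio is therefore at least $1+2\delta/15$. The size is $(kD)^{O(1)}$, and we choose $D$ as in Corollary 5.5. ∎

**Multicut on trees** Vertex cover is multicut on a star [12], with one edge of the star for each vertex and one terminal pair for each edge of the graph. This correspondence preserves prices, scenarios and samples. So Theorem 7.1 also holds for $k$-stage multicut on trees.
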